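# How Rough Can the Dynamics Be? Exact Hellinger Rates for Offline Contextual MDPs without Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharyya, Chakrabarty and Banerjee (2026) estimate a Besov-smooth transition density of a contextual MDP at the classical rate, up to a logarithm. Like earlier results for Markov chains, theirs needs bounded marginal densities and smoothness above the $L^2$ embedding threshold. We determine what is possible beyond each hypothesis. With bounded marginals, we find the minimax empirical Hellinger risk, up to constants, for every smoothness $\sigma\in(0,1)$ and every $p\ge1$. A new polynomial rate appears below the embedding threshold, and a logarithm is necessary exactly on it. In the new regime, the usual oracle bound loses a logarithmic factor for every fixed model class. We remove this loss with candidates that depend on the history. When controls and contexts are arbitrary, we find a second new rate and the smoothness threshold for consistency. One estimator attains all the rates.

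## 1 Introduction

An offline contextual Markov decision process (MDP) is observed through a single log, whose controls and contexts may depend on the whole past. Bhattacharyya, Chakrabarty and Banerjee (2026), henceforth BCB, apply $T$-estimation to its transition density $s$. Suppose that $\sqrt s$ is a function of $D$ variables with smoothness $\sigma$ in $L^p$. Their Corollary 2 gives the rate $(\log n/n)^{2\sigma/(2\sigma+D)}$ with $D=4$. (We read their undefined $\bar\sigma$ as $2\sigma$, in agreement with Sart, 2014.) It assumes bounded marginal densities and $\sigma>D(1/p-1/2)_+$. Since $\sigma<1$, it says nothing when $p\le4/3$.

**Goal.** We ask how far the logarithm, the smoothness condition and the marginal condition can each be improved.

**Our Approach.** We prove lower bounds for all estimators and match them with a single $T$-estimator. Its candidates are piecewise constant. They refer to a dyadic cube by the order in which the data singled it out, and not by its position.

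There are two difficulties.

1. Below the embedding threshold, a Besov ball is not compact in $L^2$. But each row of $s$ integrates to one, which limits the height of a spike and restores compactness. The hardest kernels then consist of many spikes, each seen a bounded number of times. Describing the position of a spike takes order $\log n$ bits, which is too many.
2. Without the marginal condition, the process may concentrate where $s$ is roughest. The controls can do so freely, whereas the state can go only where $s$ sends it. We must find out when a Besov kernel can trap its own state.

**Contributions.**

- **Bounded marginals.** Theorem 1 gives the minimax rate for all $(\sigma,p)$, including the critical lines.
- **A limit of the oracle bound.** Theorem 2 shows that no fixed class and penalty in BCB's oracle inequality gives the new rate.
- **Arbitrary controls and contexts.** Theorem 3 gives the minimax rate off two critical lines.

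*Note for Practitioners:* Once the marginals are bounded, non-stationarity costs only a constant factor. Unrestricted controls can cost a power of $n$, or make uniform consistency impossible.

Section 2 reviews earlier work, Section 3 defines the estimator, and Section 4 states the results. Full proofs are in the appendices.

## 2 Background and Related Research

$T$-estimation is due to Birgé (2006), and the tests used for it here descend from Baraud (2011). Sart (2014) developed the method for Markov chains in empirical Hellinger loss and asked whether the logarithm in his oracle inequality is necessary. Banerjee, Rao and Honnappa (2025) extended it to controlled chains. For independent pairs, Sart (2017) obtained the classical Besov rate without a logarithm by sample splitting. The Besov rates of Sart and of BCB all require bounded marginals and $\sigma>D(1/p-1/2)_+$.

Low-smoothness regimes are known for ordinary density estimation under norm losses (Goldenshluger and Lepski, 2014; Sart, 2021). There the density is normalised once, not row by row. For bounded conditional densities and independent data, Bilodeau, Foster and Roy (2023) show that Hellinger entropy determines the risk up to logarithms.

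We borrow three tools. The bounded test function is that of Baraud and Birgé (2018). Coding Besov functions without a logarithmic loss goes back to Birgé and Massart (2000) and Cohen et al. (2001). History-dependent candidates are in the spirit of the sequential covers of Rakhlin, Sridharan and Tewari (2015).

**Open question.** What is the minimax risk below the embedding threshold, and what is it when the marginals are unrestricted?

## 3 Problem Formulation

The state is $X_i\in[0,1]^k$, with $k\ge1$. The control and context together form $W_i\in[0,1]^l$, with $l\ge0$. Put
$$Z_i=(X_i,W_i),\qquad m=k+l,\qquad D=m+k.$$
BCB's corollary has $(k,l)=(1,2)$, and $l=0$ gives a Markov chain. Given $Z_0,\dots,Z_i$, the state $X_{i+1}$ has Lebesgue density $s(Z_i,\cdot)$. We observe $Z_0,\dots,Z_{n-1},X_n$ and write $u=\sqrt s$. The loss is
$$\mathcal H^2(s,\hat s)=\frac1{2n}\sum_{i<n}\big\|u(Z_i,\cdot)-\sqrt{\hat s}(Z_i,\cdot)\big\|_2^2 .$$
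Projecting each row of $\sqrt{\hat s}$ onto the unit ball cannot increase the loss, so we may assume $\mathcal H^2\le1$.

Fix $0<\sigma<1$, $1\le p<\infty$, $R>0$ and $\kappa>1$. As in BCB, take $q=p$ if $p<2$ and $q=\infty$ otherwise. Define
$$|F|_{\sigma,p}=\Big\|\Big(2^{j\sigma}\sup_{|t|_\infty\le2^{-j}}\|F(\cdot+t)-F\|_p\Big)_{j\ge0}\Big\|_{\ell^q},$$
with differences taken where both points lie in $[0,1]^D$. Let $\mathbb B$ be the set of continuous transition densities with $|\sqrt s|_{\sigma,p}\le R$. Continuity serves only to fix the values of $s$ on null sets.

Implicit constants depend only on $k,l,\sigma,p,R,\kappa$, and $n$ is large.

### 3.1 Definitions

Let $\mathcal D_j$ be the partition of $[0,1]^D$ into dyadic cubes of side $2^{-j}$, which we call cubes of level $j$. Write such a cube as $Q=I\times Y$, with $I\subset[0,1]^m$. Time $i$ is a *visit* to $I$ if $Z_i\in I$, and a *hit* of $Q$ if $(Z_i,X_{i+1})\in Q$. Set
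$$J=\lfloor m^{-1}\log_2n\rfloor,\qquad r=\lceil D/k\rceil,\qquad B_j=2^{(J-j)m}.$$

**Definition 1 (flags).** The unit cube is flagged from the start. For $Q=I\times Y$ of level $j\le J$, split the successive visits to $I$ into blocks of $B_j$ visits. As soon as one block contains $r$ hits of $Q$, flag $Q$ and all its ancestors. The *rank* of a flagged cube is its place in the order of flagging within its level.

**Definition 2 (candidates).** A candidate $f$ specifies a finite depth and, for each level $j$ up to that depth:

- an integer $b_j$;
- a finite set $N_j$ of positive integers;
- for each $\nu\in N_j$, a finite rooted subtree of the $2^D$-ary tree, with integer labels, that starts at level $j$ and does not exceed the depth.

The tree $(j,\nu)$ is *planted* at time $i$ if the first $i$ transitions have produced a level-$j$ flag of rank $\nu$. Its root is then identified with that cube, and its nodes with the corresponding subcubes. Let $v_i^f$ be the sum of $\mathrm{label}(Q)\,2^{b_{\mathrm{level}(Q)}}\mathbf 1_Q$ over all planted nodes, and let $f_i=(v_i^f(Z_i,\cdot))_+$.

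There are countably many candidates, and each $f_i$ depends only on $Z_0,\dots,Z_i$. A single tree rooted at the unit cube gives a fixed function. We call such a candidate *static*.

Let $\Delta(f)$ be the length of the following prefix-free binary code. An integer $x$ takes $O(\log(2+|x|))$ bits, a tree takes $2^D$ bits per node, and $N_j$ is coded by its size and successive gaps. Then $\sum_fe^{-\Delta(f)}\le1$. By concavity,
$$\Delta(f)\lesssim\sum_j\log(2+|b_j|)+\sum_{j:N_j\neq\emptyset}|N_j|\log\Big(2+\frac{\max N_j}{|N_j|}\Big)+\sum_{\text{nodes}}\log(2+|\text{label}|).\tag{1}$$

**Proposition 1.** Put $\ell(f)=\sum_{i<n}\|u(Z_i,\cdot)-f_i\|_2^2$. There is an estimator $\hat s$, depending only on $n,k,l$, such that for every process
$$n\,\mathbb E\mathcal H^2(s,\hat s)\lesssim\mathbb E\inf_f\{\ell(f)+\Delta(f)\}.$$

This is the usual oracle inequality, extended to history-dependent candidates. Appendix B.1 constructs $\hat s$.

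## 4 Theoretical Results

We consider three assumptions, in decreasing order of strength.

**Assumption J.** Each $(Z_i,X_{i+1})$ has a density bounded by $\kappa$.

**Assumption M.** Each $Z_i$ has a density bounded by $\kappa$.

**Assumption I.** The initial state $X_0$ has a density bounded by $\kappa$.

Assumption J is BCB's Assumption 2. Assumption M is the part of it that their argument uses, and is the assumption of Sart (2014). Assumption I leaves controls and contexts arbitrary. Let $\mathcal R_n^{\rm J},\mathcal R_n^{\rm M},\mathcal R_n^{\rm I}$ denote $\inf_{\hat s}\sup\mathbb E\mathcal H^2(s,\hat s)$, with the supremum over processes that have $s\in\mathbb B$ and satisfy the respective assumption. Put
$$\delta=\frac1p-\frac12,\qquad \gamma=\frac{p(\sigma-k\delta)}m,\qquad \tau=\sigma-\frac lp,\qquad \sigma_*=\max\Big\{\frac lp,\ \frac Dp-\frac k2\Big\}.$$
Every upper bound below is attained by the estimator of Proposition 1.

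### 4.1 Minimax Risk under Bounded Marginals

**Theorem 1.**
$$\mathcal R_n^{\rm M}\asymp\begin{cases}n^{-2\sigma/(2\sigma+D)},&\sigma>D\delta,\\ (\log n/n)^{2\sigma/(2\sigma+D)},&\sigma=D\delta,\\ n^{-\gamma},&k\delta<\sigma<D\delta,\\ 1,&\sigma\le k\delta.\end{cases}$$
The first two lines also hold for $\mathcal R_n^{\rm J}$. If $\sigma<D\delta$, then $\mathcal R_n^{\rm J}\gtrsim(\log n/n)^{\sigma p/D}$.

In BCB's dimensions, consistency therefore extends from $\sigma>4\delta$ to $\sigma>\delta$. Their condition $\sigma>4\delta$ is exactly the range in which the classical rate holds without a logarithm, under either J or M.

The lower bounds use i.i.d. uniform controls and kernels bounded below by $1/2$. The invariant densities then lie in $[1/2,\kappa]$, so a stationary start lowers the risk by at most half. Hence the same rates hold over stationary, uniformly ergodic chains.

*Proof sketch for the third line.* **Step I.** Row normalisation bounds level-$j$ averages of $u$ by $2^{jk/2}$. As a result, $O(n^{1-\gamma})$ cubes of level at most $J$ approximate $u$ well enough. **Step II.** Near level $J$, only about that many cubes are flagged, so ranks are cheap to code. Waiting for a flag costs a constant per cube. **Step III.** For the lower bound, we hide order $n^{1-\gamma}$ spikes that the trajectory has a constant chance of never entering.

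### 4.2 Optimality of the Oracle Bound

**Theorem 2.** Let $k\delta<\sigma<D\delta$. Let $\mathcal S$ be any non-random countable class of nonnegative functions, with penalties satisfying $\sum_{f\in\mathcal S}e^{-\Delta_{\mathcal S}(f)}\le1$. Both may depend on $n,\sigma,p,R,\kappa$. Then some process with $s\in\mathbb B$ satisfies Assumption M and
$$\mathbb E\inf_{f\in\mathcal S}\Big\{\mathcal H^2(s,f)+\frac{\Delta_{\mathcal S}(f)}n\Big\}\gtrsim\Big(\frac{\log n}n\Big)^\gamma .$$

Up to a constant, the left side is the bound in BCB's Theorem 1. Whatever fixed class is chosen, that bound misses the minimax rate by at least the factor $(\log n)^\gamma$.

### 4.3 Minimax Risk under Arbitrary Controls and Contexts

**Theorem 3.** Suppose that $p\ge2$ or $m\ge2$. Then
$$\mathcal R_n^{\rm I}\asymp\begin{cases}n^{-2\sigma/(2\sigma+D)},&\sigma>D/p,\\ n^{-\tau/(\tau+k)},&\sigma_*<\sigma<D/p,\\ 1,&\sigma<\sigma_*.\end{cases}$$

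In BCB's dimensions, Assumption I can replace the marginal condition at no cost when $\sigma>4/p$. Below that the rate is polynomially slower. Below $\max\{2/p,\,4/p-1/2\}$ no estimator is uniformly consistent.

For Markov chains the first two rates coincide. The risk then jumps from the classical rate to a constant at $\sigma=2k/p-k/2$, and for $p\ge4$ there is no jump.

*Proof sketch.* **Step I.** Above $\sigma_*$, the fine-scale part of the kernel is a contraction on $L^2$, whatever the controls. The state densities therefore stay bounded in $L^2$. **Step II.** We approximate $u$ in a norm that is $L^4$ in the state and uniform in the control. **Step III.** Below $D/p-k/2$, a self-similar funnel has small Besov seminorm and drives the state into an arbitrarily small trap.

## 5 Conclusions

Two properties of transition densities govern their estimation at low smoothness. Row normalisation lowers the threshold for consistency from $D\delta$ to $k\delta$. The fact that the kernel generates its own states can replace the marginal condition until traps become possible.

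**Limitations and future outlooks.** Theorem 3 does not treat the lines $\sigma=D/p$ and $\sigma=\sigma_*$. Under Assumption J with $\sigma<D\delta$, our upper and lower bounds do not match. We consider only $\sigma<1$, and we make no claim of computational efficiency.

## A Proofs

Let $u_j$ be the average of $u$ on each cube of $\mathcal D_j$, with $u_{-1}=0$. Write
$$g_j=u_j-u_{j-1}=\sum_{Q\in\mathcal D_j}a_Q\mathbf 1_Q.$$
We use two lemmas, proved in Appendix B.2.

**Lemma 2.** For $s\in\mathbb B$, we have $|g_j|\le2^{jk/2}$ and $\|(2^{j\sigma}\|g_j\|_p)_j\|_{\ell^q}\lesssim1$. For $b\ge p$,
$$\|g_j\|_b^b\lesssim2^{j(kb/2-k-m\gamma)}.\tag2$$
If $p<2$ and $\gamma>0$, then $\|u-u_J\|_2^2\lesssim n^{-\gamma}$.

**Lemma 3.** Let $F$ be vector-valued. Suppose it has *height* $A$, *scale* $h\le1$ and *volume* $V$, meaning that $|F|\lesssim A$, its Lipschitz constant is $O(A/h)$, and it vanishes off a set of measure $O(V)$. Then $|F|_{\sigma,p}\lesssim AV^{1/p}h^{-\sigma}$. Also, replacing any vector-valued function by its Euclidean norm does not increase its seminorm.

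Given powers of two $t_j=2^{b_j}$, let $[g_j]$ be $g_j$ with each $a_Q$ rounded toward zero to a multiple of $t_j$. The rounding error is at most $\min(|a_Q|,t_j)$. Below, the depth and all $|b_j|$ are $O(\log n)$, so the first sum in (1) is negligible.

### A.1 Upper bounds in Theorem 1

The case $\sigma\le k\delta$ is trivial. We may assume $p\le2$, since for $p>2$ we only use $\|g_j\|_2\le\|g_j\|_p\lesssim2^{-j\sigma}$. Under Assumption M, a static candidate $v$ has $\mathbb E\ell(v)\le\kappa n\|u-v\|_2^2$.

Take $t_j\asymp2^{jD/2}n^{-1/2}$, and call $Q\in\mathcal D_j$ *significant* if $|a_Q|\ge t_j$. By Lemma 2,
$$\sum_{Q\in\mathcal D_j}|a_Q/t_j|^p\lesssim S_j:=n^{p/2}2^{jp(D\delta-\sigma)},\qquad n\|g_j-[g_j]\|_2^2\lesssim\min(2^{jD},S_j).\tag3$$
Both the number of significant cubes of level $j$ and the cost of their labels are $O(S_j)$.

**Case $\sigma>D\delta$.** Choose $2^{j_0}\asymp n^{1/(2\sigma+D)}$. Then $S_{j_0}\asymp2^{j_0D}$, and $S_j$ decreases geometrically. So $v=\sum_j[g_j]$ has depth $O(\log n)$, and the triangle inequality gives $n\|u-v\|_2^2\lesssim2^{j_0D}$.

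Represent $v$ by one tree containing all cubes of level at most $j_0$, all significant cubes, and their ancestors. By concavity, a complete level $j$ costs $O(2^{jD}\log(2+2^{-jD}S_j))$. Hence
$$\Delta\lesssim\sum_{j\le j_0}2^{jD}(1+j_0-j)+\sum_{j>j_0}(j-j_0)S_j\lesssim2^{j_0D}.$$
Proposition 1 gives risk $O(2^{j_0D}/n)$, as claimed.

**Case $\sigma=D\delta$.** Here $q=p$ and $\gamma=1-p/2=2\sigma/(2\sigma+D)$. The functions $d_Q=g_{j+1}\mathbf 1_Q$, for $Q\in\mathcal D_j$ and $j\ge0$, are orthogonal. They satisfy $\|d_Q\|_2\le2^{(j+1)D\delta}\|d_Q\|_p$, so $\sum_Q\|d_Q\|_2^p\lesssim1$.

Let $t=(\log n/n)^{1/2}$. Keep $g_0$ and the $O(t^{-p})$ terms with level below $J$ and $\|d_Q\|_2>t$, and round their heights to precision $O(1/n)$. The squared error is $O(t^{2-p}+n^{-\gamma})$. Each kept term costs $O(\log n)$ bits, including its ancestors, so $\Delta\lesssim nt^{2-p}$. The risk is $O(t^{2-p})$, as claimed.

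**Case $k\delta<\sigma<D\delta$.** Now $0<\gamma<p\delta\le1/2$. Put $N=n^{1-\gamma}$ and $\beta=p(D\delta-\sigma)>0$, so that $S_j\asymp N2^{-\beta(J-j)}$. By (3) and Lemma 2,
$$v=\sum_{j\le J}[g_j]\quad\text{satisfies}\quad n\|u-v\|_2^2\lesssim N.$$
We find a random candidate $f$ with $\mathbb E[\ell(f)+\Delta(f)]\lesssim N$. This suffices because the infimum in Proposition 1 is inside the expectation. All cubes below have level at most $J$.

**Step I: few cubes are flagged.** Let $F_j$ be the final number of flags at level $j$. We claim
$$\mathbb EF_j\lesssim N2^{rD(J-j)}.\tag4$$

Call time $i$ *exceptional* if $u>2u_J$ at $(Z_i,X_{i+1})$, and *ordinary* otherwise. At an exceptional point, $u\le2(u-u_J)$. So the expected number of exceptional times is at most $4\kappa n\|u-u_J\|_2^2\lesssim N$. Each of them hits one cube per level.

Fix $Q=I\times Y\in\mathcal D_j$. At a visit to $I$, an ordinary hit of $Q$ has conditional probability at most $\pi_Q=4\cdot2^{-jk}\max_Qu_J^2$. By a union bound and successive conditioning, a block that has begun contains $r$ ordinary hits with probability at most $(B_j\pi_Q)^r$. The expected number of blocks begun is at most
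$$1+\kappa n2^{-jm}/B_j\le1+\kappa2^m.\tag5$$

Since $kr\ge D>k+m\gamma$, inequality (2) gives $\|u_J\|_{2r}^{2r}\lesssim2^{J(kr-k-m\gamma)}$. Therefore
$$\sum_{Q\in\mathcal D_j}(B_j\pi_Q)^r\lesssim B_j^r\,2^{-jkr}\,2^{JD}\|u_J\|_{2r}^{2r}\lesssim N2^{rD(J-j)}.$$
A cube flagged by its own hits has either an exceptional hit or $r$ ordinary hits in one block. So (4) holds for these cubes. Summing over finer levels accounts for inherited flags.

**Step II: the candidate.** For a significant cube $Q$ of level $j$, put
$$j^*=\max\{0,\ j-m(J-j)\}.$$
Mark $Q$ and its ancestors of level at least $j^*$. The marked cubes form a deterministic forest inside the dyadic tree. If $Q$ marks a cube of level $j'$, then $J-j'\le(m+1)(J-j)$. So the number of marked cubes of level $j'$ is at most
$$M_{j'}=CN2^{-\beta(J-j')/(m+1)}.$$

Let $f$ consist of the connected components whose roots are eventually flagged. Index each by the rank of its root, and give it the labels of $v$. Nodes and labels cost $O(N)$. The function $x\log(2+F/x)$ increases in $x$ and is concave in $F$. By (1) and (4), the expected cost of the ranks is therefore at most a constant times
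$$\sum_{j\le J}M_j\log(2+\mathbb EF_j/M_j)\lesssim\sum_{j\le J}M_j(1+J-j)\lesssim N.$$

**Step III: the cost of waiting.** Say that a significant cube is *waiting* at time $i$ if the root of its component has not been flagged by the first $i$ transitions. Outside the waiting cubes, $v_i^f=v$.

Consider a point in a waiting cube $Q$ of level $j$, and let $Q_0$ be the root of its component. Since $Q_0$ is unflagged, its level lies in $[1,j^*]$. In particular, $j^*=j-m(J-j)$.

Flags pass to ancestors, so every planted root containing the point is a strict ancestor of $Q_0$. The component of such a root does not contain $Q_0$. Being connected, it contains no subcube of $Q_0$ either. Thus only levels below $j^*$ contribute at the point, and Lemma 2 gives $|v_i^f|\lesssim2^{j^*k/2}$ there. Consequently
$$(u-v_i^f)^2\le(u-v)^2+C\sum_{Q\text{ waiting at }i}\mathbf 1_Q\,(u^2+2^{j^*k}).$$
Evaluate at $(Z_i,y)$, integrate in $y$, sum over $i$ and take expectations.

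- The term $(u-v)^2$ contributes $O(N)$.
- For each $Q$, the term $2^{j^*k}$ contributes at most $\kappa n2^{-jD}2^{j^*k}\lesssim2^{(J-j)(m-mk)}\le1$.
- Waiting is determined by the past. So for each $Q$, the term $u^2$ contributes the expected number of hits of $Q$ while it waits. These are hits of its unflagged root, of which each block has at most $r$. By (5), the contribution is $O(1)$.

There are $O(N)$ significant cubes, and taking positive parts only reduces the error. Hence $\mathbb E\ell(f)\lesssim N$. ∎

### A.2 Upper bounds in Theorem 3

Let $\sigma>\sigma_*$. Then $p\ge2$, since $p<2$ and $m\ge2$ would give $\sigma_*>1$. With $\bar p=\max(p,4)$, the condition $\sigma>\sigma_*$ reads
$$\tau>2k(1/p-1/\bar p).\tag6$$

**Step I: the state stays spread out.** Put $\Gamma_j(x,y)=\sup_w|g_j(x,w,y)|$. Since $\sum_{Q\in\mathcal D_j}|a_Q|^p\lesssim2^{j(2k-\tau p)}$,
$$\|\Gamma_j\|_4\le\|\Gamma_j\|_{\bar p}\le2^{-2jk/\bar p}\Big(\sum_Q|a_Q|^p\Big)^{1/p}\lesssim2^{-j\{\tau-2k(1/p-1/\bar p)\}}.$$
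By (6), there is a constant level $j$ such that $\Gamma=\sum_{j'>j}\Gamma_{j'}$ satisfies $\|\Gamma\|_4^2\le1/4$. Continuity gives $u=\sum_{j'}g_{j'}$ everywhere, so
$$s(x,w,y)\le C+2\Gamma(x,y)^2\quad\text{for all }w.$$
Let $\varphi_i$ be the density of $X_i$, so that $\varphi_{i+1}(y)=\mathbb E\,s(Z_i,y)$. Cauchy–Schwarz gives
$$\|\varphi_{i+1}\|_2\le C+2\|\Gamma\|_4^2\|\varphi_i\|_2\le C+\tfrac12\|\varphi_i\|_2.$$
Hence $\sup_i\|\varphi_i\|_2\lesssim1$. Define
$$\|e\|_*=\Big\|\sup_w\|e(x,w,\cdot)\|_2\Big\|_{L^4(dx)}.$$
By Cauchy–Schwarz again, every static candidate $v$ has $\mathbb E\ell(v)\lesssim n\|u-v\|_*^2$.

**Step II: approximation by columns.** For a dyadic cube $I\subset[0,1]^m$ of level $j$, its *column* consists of the $2^{jk}$ cubes $I\times Y$. Put $c_I=\|g_j(z,\cdot)\|_2$ for $z\in I$. Since $p\ge2$,
$$\sum_Ic_I^p\le2^{jm}\|g_j\|_p^p\lesssim2^{j(k-\tau p)}.$$
Use $[g_j]$ on the columns with $c_I\ge t_j$ and zero on the others. On each column the error $e_j$ has norm at most $\min(c_I,t_j)$. Therefore
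$$\|e_j\|_*\le t_j,\qquad \|e_j\|_*^{\bar p}\le2^{-jk}\sum_It_j^{\bar p-p}c_I^p\lesssim t_j^{\bar p-p}2^{-j\tau p}.\tag7$$
A column and all its ancestors contain at most $2^{jk+1}$ cubes. By concavity, a kept column costs $O(2^{jk}\log(2+c_I/t_j))$ bits. Level $j$ thus costs at most a constant times
$$\min\{A_j,\ 2^{jD}\log(2+2^{-jD}A_j)\},\qquad A_j=t_j^{-p}2^{j(2k-\tau p)}.\tag8$$
Note that $2k-\tau p=D-\sigma p$.

**Step III: thresholds.** If $\sigma>D/p$, take
$$2^{j_0}\asymp n^{1/(2\sigma+D)},\qquad\varepsilon=2^{-j_0\sigma},\qquad t_j\asymp\varepsilon(1+|j-j_0|)^{-2}.$$
The errors (7) sum to $O(\varepsilon)$. Use the second bound in (8) for $j\le j_0$ and the first for $j>j_0$. The total cost is $O(2^{j_0D})=O(n\varepsilon^2)$.

If $\sigma<D/p$, take $2^{j_1}\asymp n^{1/(2\tau+2k)}$ and $\varepsilon=2^{-j_1\tau}$. By (6), we can choose $b>2k/p-\tau$ with $b(\bar p-p)<\tau p$. Set
$$t_j\asymp\varepsilon(1+j_1-j)^{-2}\quad(j\le j_1),\qquad t_j\asymp\varepsilon2^{b(j-j_1)}\quad(j>j_1).$$
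Use the first bound in (7) for $j\le j_1$ and the second for $j>j_1$. The errors sum to $O(\varepsilon)$, and $\sum_jA_j\lesssim2^{2j_1k}\asymp n\varepsilon^2$.

In both cases $A_j$ eventually decays geometrically, and the depth is $O(\log n)$. Proposition 1 gives risk $O(\varepsilon^2)$. ∎

### A.3 Lower bounds from bounded perturbations

In all the lower bounds, $X_0$ is uniform. We write $c_0$ for a small constant, on which the implicit constants in seminorm and divergence bounds do not depend.

Fix a Lipschitz function $\zeta$ on $\mathbb R^D$, supported in the unit cube, with $|\zeta|\le1$ and $\int\zeta(z,y)\,dy=0$. Require also that $\int\zeta(z,y)^2dy\gtrsim1$ for $z\in[1/4,3/4]^m$. Let $\zeta_Q$ be its copy on a dyadic cube $Q$ of side $h$. For $A\le c_0$ and $\lambda\le1/2$, set
$$s_\omega=1+A\sum_{Q\in\mathcal Q}\omega_Q\zeta_Q,\qquad\omega_Q\text{ i.i.d. Bernoulli}(\lambda).$$
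We use two designs, each with $|\mathcal Q|=h^{-d}$.

- *Uniform:* the $W_i$ are i.i.d. uniform, $\mathcal Q$ contains all cubes, and $d=D$. Assumption J holds once $(1+c_0)^2\le\kappa$.
- *Constant:* $W_i=(h/2,\dots,h/2)$, $\mathcal Q$ contains the cubes meeting this slice, and $d=2k$. Assumption I holds.

**Claim.** If $nh^{d-k}\to\infty$ and $CnA^2h^d\le\log(1/\lambda)$ for a large enough constant $C$, then the Bayes risk is $\gtrsim\lambda A^2$.

Fix $Q=I\times Y$ and all other coordinates of $\omega$. Let $P_0,P_1$ be the laws of the data under $\omega_Q=0,1$. Let $\Lambda$ be the squared empirical Hellinger distance between the two kernels. An estimator's two losses on $Q$ sum to at least $\Lambda/2$. So its Bayes risk on $Q$ is at least
$$\tfrac12\int\Lambda\,\min(\lambda\,dP_1,\tfrac12dP_0).$$

Each $Z_i$ falls in the middle part of $I$ with conditional probability $\gtrsim h^{d-k}$. By comparison with a binomial variable, $\Lambda\gtrsim A^2h^d$ with $P_1$-probability at least $3/4$.

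The chain rule gives $\mathrm{KL}(P_1,P_0)\lesssim nA^2h^d$, and $\mathbb E_1(\log dP_1/dP_0)_+\le\mathrm{KL}+1$. By Markov's inequality, $dP_0/dP_1\ge e^{-4\mathrm{KL}-4}\ge e^{-4}\lambda$ with $P_1$-probability at least $3/4$. The risk on $Q$ is thus $\gtrsim\lambda A^2h^d$. Summing over $Q$ proves the claim.

We apply it three times.

| Design | Order of $h$ | $A$ | $\lambda$ | Lower bound |
|---|---|---|---|---|
| Uniform | $n^{-1/(2\sigma+D)}$ | $c_0h^\sigma$ | $1/2$ | $n^{-2\sigma/(2\sigma+D)}$ |
| Constant | $n^{-1/(2\tau_++2k)}$ | $c_0h^{\tau_+}$ | $1/2$ | $n^{-\tau_+/(\tau_++k)}$ |
| Uniform, $\sigma\le D\delta$ | $(\log n/n)^{1/D}$ | $c_0$ | $h^{\sigma p}$ | $(\log n/n)^{\sigma p/D}$ |

Apply Lemma 3 to $\sqrt{s_\omega}-1$, with volumes $1$, $h^l$ and $2\lambda$ respectively. It gives $s_\omega\in\mathbb B$ for small $c_0$. In the third row, the volume bound fails with probability at most $\exp(-h^{\sigma p-D}/3)$. This is negligible, because $\sigma p<D$ and $\mathcal H^2\le1$. ∎

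### A.4 Lower bound in Theorem 1 for $\sigma<D\delta$

**The kernels.** Let $h$ be a negative power of two. Let $L=Kh$, with $K$ an integer, $L\asymp h^{\gamma_+}$ and $L\le h^{\gamma_+}/2$. Since $\gamma<1/2$, we have $K\to\infty$ as $h\to0$. Put
$$\chi(z)=(1-|z|_\infty/L)_+,\qquad\eta(t)=\cos(\pi t/2)\mathbf 1_{|t|\le1},\qquad\eta_\nu(z)=\prod_{t=1}^m\eta(z_t/h-\nu_t),$$
for $\nu\in\{0,\dots,K\}^m$. Then $\sum_\nu\eta_\nu^2=1$ on $[0,L]^m$, and $\int\eta_\nu^2\le h^m$.

Fix a Lipschitz function $\phi\ge0$ on $\mathbb R^k$, supported in $[0,1]^k$, symmetric about its centre, with $\|\phi\|_2=1$. Let $\phi_Y$ be its rescaled copy of unit norm on a cube $Y$.

For each $\nu'\in\{0,\dots,K\}^k$, reserve $M=\lfloor(L+h)^{-k}\rfloor$ dyadic cubes of side $h$ in $[0,1]^k$, with no cube reserved twice. Draw the $\omega_\nu$ independently, each uniform among the cubes reserved for the first $k$ coordinates of $\nu$. Let the $W_i$ be i.i.d. uniform, and set
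$$s_\omega(z,y)=1-c_0\chi(z)^2+c_0\chi(z)^2\sum_\nu\eta_\nu(z)^2\phi_{\omega_\nu}(y)^2 .$$
At step $i$ the chain *uses* spike $\nu$ with probability $c_0\chi(Z_i)^2\eta_\nu(Z_i)^2$. If it uses no spike, it *restarts* from the uniform law.

**Smoothness.** The function $\sqrt{s_\omega}$ is the Euclidean norm of the vector with entries $\sqrt{1-c_0\chi^2}$ and $\sqrt{c_0}\,\chi\eta_\nu\phi_{\omega_\nu}$. At most $2^m$ of the $\eta_\nu$ are nonzero at any point. Lemma 3 gives
$$|\sqrt{s_\omega}|_{\sigma,p}\lesssim c_0L^{m/p-\sigma}+\sqrt{c_0}\,h^{-k/2}(L^mh^k)^{1/p}h^{-\sigma}\lesssim\sqrt{c_0},$$
since $\sigma<D\delta\le m/p$ and $L^m\le h^{p(\sigma-k\delta)}$. So $s_\omega\in\mathbb B$.

**Marginals.** Each cube is reserved for at most one $\nu'$. The corresponding $\eta_\nu^2$ have total integral at most $h^k$, while $\phi_Y^2\lesssim h^{-k}$. Hence the state densities satisfy $\|\varphi_{i+1}\|_\infty\le1+Cc_0\|\varphi_i\|_\infty$. Assumption M follows for small $c_0$. We also require $c_0\kappa\le1/2$.

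**Lists.** Let $I_\nu$ be the cube of side $h$ centred at $h\nu$. Call $\nu$ *interior* if $I_\nu\subset[0,L/2]^m$. There are $\asymp K^m$ interior indices. For interior $\nu$ and $z\in I_\nu$, the row $s_\omega(z,\cdot)$ gives mass at least $a=c_02^{-m-2}$ to $\omega_\nu$.

Given a function $e$ on $[0,1]^k$, let its *list* consist of the cubes $Y$ of side $h$ with $\|e\mathbf 1_Y\|_2^2>a/4$. If $\|e\|_2>2$, let the list be empty. A list has at most $M_0=16/a$ members. For interior $\nu$ and $z\in I_\nu$,
$$\|\sqrt{s_\omega}(z,\cdot)-e\|_2^2\ge a/4\quad\text{unless $\omega_\nu$ is in the list of $e$.}\tag9$$

**The risk.** Take $h^m\asymp1/n$ with $nh^m\le1$. Take the constant in $L$ small enough that $M\ge2M_0$. Let $E_\nu$ be the event that spike $\nu$ is never used. The law of the data restricted to $E_\nu$ does not depend on $\omega_\nu$. So, given the data and $E_\nu$, the cube $\omega_\nu$ is still uniform.

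From a uniform start, spike $\nu$ is used within $n$ steps with probability at most $n\kappa c_0h^m\le1/2$. For interior $\nu$, consider in turn:

- no use of $\nu$ before step $i-1$;
- a restart at step $i-1$, with $Z_i\in I_\nu$;
- a restart at step $i$;
- no later use of $\nu$.

Their successive conditional probabilities are at least $1/2$, $h^m/2$, $1/2$ and $1/2$. For $i=0$, the uniform start replaces the first restart. Thus $\mathbb P(E_\nu,\ Z_i\in I_\nu)\ge h^m/16$. By (9), every estimator has Bayes risk at least
$$\frac1{2n}\sum_{i<n}\sum_{\nu\text{ interior}}\frac a8\cdot\frac{h^m}{16}\gtrsim L^m\asymp n^{-\gamma_+}.$$
With A.1 and A.3, this proves Theorem 1. ∎

### A.5 Proof of Theorem 2

Use the kernels of A.4 with $h^m\asymp\log n/n$. Since $\gamma>0$, we have $\log M\asymp\log n$.

The restart probability is always at least $1/2$. We may therefore generate the chain with independent fair coins, heads forcing a restart. The design points that follow forced restarts are i.i.d. uniform and independent of $\omega$.

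Call an interior $\nu$ *good* if $I_\nu$ contains at least $nh^m/4$ of these points. Each interior index is good with probability tending to one. So, with probability at least $1/2$, the number $n_g$ of good indices is $\gtrsim K^m$. Condition on such a set of points.

Fix $f\in\mathcal S$ and a good $\nu$. At most $2M_0$ cubes belong to the list of $\sqrt f(z,\cdot)$ for half or more of the selected points $z\in I_\nu$. Unless $\omega_\nu$ is one of them, (9) shows that $I_\nu$ contributes at least $ah^m/64$ to $\mathcal H^2(s_\omega,f)$. By independence of the $\omega_\nu$,
$$\mathbb P\big(\mathcal H^2(s_\omega,f)<an_gh^m/128\big)\le2^{n_g}(2M_0/M)^{n_g/2}\le M^{-n_g/3}.$$

At most $M^{n_g/6}$ members of $\mathcal S$ have penalty at most $(n_g/6)\log M$. By a union bound, with conditional probability at least $1/2$, every $f\in\mathcal S$ satisfies
$$\mathcal H^2(s_\omega,f)\gtrsim n_gh^m\quad\text{or}\quad\Delta_{\mathcal S}(f)/n\gtrsim n_g\log n/n.$$
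Both quantities are $\gtrsim L^m\asymp(\log n/n)^\gamma$. The claimed bound holds on average over $\omega$, and hence for some $\omega$. ∎

### A.6 Lower bounds in Theorem 3

Section A.3 gives the two polynomial rates and the case $\sigma\le l/p$. It remains to treat $\sigma<D/p-k/2$. The hypothesis that $p\ge2$ or $m\ge2$ then also gives $\sigma<m/p$.

**The funnel.** Let $W_i=0$. Take a small constant $\rho_0$ and then $L=n^{-C_1}$, with $C_1$ large. Put
$$\rho(z)=\max\{|z|_\infty/2,\ L\},\qquad\chi(z)=\tfrac\pi2\min\{1,(2-|z|_\infty/\rho_0)_+\}.$$
Tile $[0,L]^k$ by cubes of side $h=L/n^3$, with centres $x_I$. With i.i.d. uniform signs $\omega_I$, set
$$\theta(z)=\sum_I\omega_I\big(1-2|z-(x_I,0)|_\infty/h\big)_+,\qquad\xi(y)=y_1/L-\tfrac12,$$
$$s_\omega(z,y)=\cos^2\chi(z)+\sin^2\chi(z)\;\rho(z)^{-k}\phi\big(y/\rho(z)\big)^2\,\{1+\theta(z)\xi(y)\}.$$
Wherever $\theta\ne0$ we have $\rho=L$. By the symmetry of $\phi$, this is a continuous transition density.

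**Smoothness.** Let $F=\sin\chi\cdot\rho^{-k/2}\phi(y/\rho)$. We apply Lemma 3 to three terms.

- The function $\cos\chi-1$ has seminorm $O(\rho_0^{m/p-\sigma})$.
- Split $F$ using the partition of unity $(1-|j+\log_2\rho|)_+$, $j\in\mathbb Z$. With $t=2^{-j}$, the $j$th piece has height $t^{-k/2}$, scale $t$ and volume $t^D$. It vanishes unless $t\le2\rho_0$. Summing gives $|F|_{\sigma,p}\lesssim\rho_0^{D/p-k/2-\sigma}$.
- The function $F(\sqrt{1+\theta\xi}-1)$, set to zero where $F=0$, has height $L^{-k/2}$, scale $h$ and volume $L^D$. Its seminorm is $O(L^{D/p-k/2-\sigma}n^{3\sigma})$.

Thus $s_\omega\in\mathbb B$ for suitable $\rho_0$ and $C_1$.

**The risk.** From any state, the chain enters $[0,\rho_0]^k$ in one step with probability at least $\rho_0^k$. After that, $|X_{i+1}|_\infty\le\max\{|X_i|_\infty/2,L\}$. So it is absorbed in $[0,L]^k$ within $O(\log n)$ further steps. Absorption therefore occurs by time $n/2$ with probability tending to one.

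After absorption, each new state has conditional density between $1/2$ and $3/2$ times $L^{-k}\phi(\cdot/L)^2$. The probability that two observed states share a tile is thus $O(n^2n^{-3k})=o(1)$. Also, for each $i>n/2+1$, we have $|\theta(Z_i)|\ge1/2$ with probability bounded away from zero.

Suppose that no tile is shared and $|\theta(Z_i)|\ge1/2$; this event is determined by the data. The sign of the tile containing $X_i$ enters exactly one factor of the likelihood, so its posterior odds lie in $[1/3,3]$. The two possible rows $\sqrt{s_\omega}(Z_i,\cdot)$ are at squared distance $\gtrsim\int(t_1-1/2)^2\phi(t)^2\,dt$. Hence the posterior expected loss at time $i$ is bounded below by a positive constant. Summing over $i$ gives $\mathcal R_n^{\rm I}\gtrsim1$. ∎

## B Proofs of Auxiliary Results

### B.1 Proof of Proposition 1

For candidates $f,g$, put $\psi_i=(g_i-f_i)/(g_i+f_i)\in[-1,1]$, with $0/0=0$. Define the antisymmetric statistic
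$$T(f,g)=\sum_{i<n}\Big\{\psi_i(X_{i+1})-\tfrac14\int(g_i^2-f_i^2)\Big\}.$$
Fix $i$. Write $u$ for $u(Z_i,\cdot)$, and put $\mu=(f_i+g_i)/2$, $\alpha=\|u-f_i\|_2$ and $\beta=\|u-g_i\|_2$. Expanding squares shows that the conditional mean of the $i$th term equals
$$\tfrac12(\alpha^2-\beta^2)+\int\psi_i(u-\mu)^2\le\tfrac12(\alpha^2-\beta^2)+\tfrac14(\alpha+\beta)^2\le\tfrac54\alpha^2-\tfrac18\beta^2 .$$
By the parallelogram identity,
$$\int\psi_i^2u^2\le2\|\psi_i\mu\|_2^2+2\|u-\mu\|_2^2=\alpha^2+\beta^2.$$
Using $e^x\le1+x+x^2$ for $|x|\le1$ and conditioning successively, we get
$$\mathbb E\exp\big\{\tfrac1{16}\big(T(f,g)-2\ell(f)+\tfrac1{16}\ell(g)\big)\big\}\le1.$$
Sum these exponentials with weights $e^{-\Delta(f)-\Delta(g)}$, and let $\Xi$ be the positive part of the logarithm of the sum. Then $\mathbb E\Xi\le1$, and for all $f,g$,
$$T(f,g)\le2\ell(f)-\tfrac1{16}\ell(g)+16\{\Delta(f)+\Delta(g)+\Xi\}.$$

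Say that $g$ *beats* $f$ if $T(f,g)\ge16\{\Delta(g)-\Delta(f)\}$. In that case
$$\ell(g)\le U(f):=32\ell(f)+512\Delta(f)+256\,\Xi.$$
Let $\vartheta(f)$ be the supremum of $\sum_i\|f_i-g_i\|_2^2$ over all $g$ that beat $f$. Then $\vartheta(f)\le4U(f)$. Let $\hat f$ be the first candidate, in a fixed enumeration, with $\vartheta(\hat f)\le\inf\vartheta+1$.

Fix any $f$. If $\hat f$ beats $f$, then $\ell(\hat f)\le U(f)$. Otherwise $f$ beats $\hat f$, and $\sum_i\|f_i-\hat f_i\|_2^2\le4U(f)+1$. In both cases $\ell(\hat f)\le10U(f)$.

Finally, let $\sqrt{\hat s}(z,\cdot)$ be the average of the $\hat f_i$ over the times with $Z_i=z$, projected onto the unit ball. Let it equal $1$ at all other $z$. By convexity, $2n\mathcal H^2(s,\hat s)\le\ell(\hat f)$. Taking expectations and using $\Delta\ge1$ completes the proof. ∎

### B.2 Proofs of Lemmas 2 and 3

Since $\|u(z,\cdot)\|_2=1$, Cauchy–Schwarz gives $|Y|^{-1}\int_Yu(z,y)\,dy\le|Y|^{-1/2}$. So $0\le u_j\le2^{jk/2}$, and hence $|g_j|\le2^{jk/2}$. By Jensen's inequality,
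$$\|u-u_j\|_p^p\le2^{jD}\sum_{Q\in\mathcal D_j}\iint_{Q\times Q}|u(v)-u(v')|^p\,dv\,dv'\le2^D\sup_{|t|_\infty\le2^{-j}}\|u(\cdot+t)-u\|_p^p .$$
This gives the $\ell^q$ bound. Next, $\|g_j\|_b^b\le2^{jk(b-p)/2}\|g_j\|_p^p$, which is (2) because $k+m\gamma=p\sigma+pk/2$. Taking $b=2$ and summing over $j>J$ proves the last assertion of Lemma 2.

For Lemma 3, we have $\|F(\cdot+t)-F\|_p\lesssim AV^{1/p}\min(1,|t|_\infty/h)$. Since $0<\sigma<1$, summing over dyadic scales gives the bound. The last assertion is the reverse triangle inequality. ∎
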